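\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=27mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\ci}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\dep}{\pitchfork}
\newcommand{\term}[1]{\textbf{\textit{#1}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nb}{\operatorname{ne}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\T}{^{\mathsf T}}

\begin{document}

\noindent{\Large\bf Regression graphs and the limits of tracing dependences}\\[6mm]
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf ABSTRACT}: A regression graph is edge-minimal for a distribution if each of its edges stands for a non-vanishing conditional dependence. Such graphs are used to trace pathways of dependence, but pathways may cancel. We determine which dependences cannot be cancelled. For Gaussian distributions and a single response, with any set of regressors and any conditioning set, two colouring rules give a sound and complete criterion that takes quadratic time. For a joint response with two components, the same question is complete for the universal theory of the reals. We then ask whether traceable distributions, those sharing composition, intersection and singleton transitivity with the Gaussian family, inherit the Gaussian dependences of a single response. They do if the graph has no intermediate variable. In general they do not, and no finite list of independence properties repairs this, not even for a directed acyclic graph and a node pair with just one active path.

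\section{Introduction}

A sequence of regressions is usually fitted in order to understand how a response develops from variables in its past. Its regression graph has then two uses. The missing edges generate independences, and the edges present are followed as pathways of dependence; see Cox and Wermuth (1993) and Wermuth and Sadeghi (2012).

For the first use there is a complete theory. A separation criterion lists the implied independences, and Wermuth and Sadeghi (2012) showed when two graphs give the same list. The second use is less secure. In their study of chronic pain, formal schooling reaches depression after treatment along one directed path, but it reaches the success of treatment along two. Contributions of several paths may cancel, however strong each edge is. To assume faithfulness is to exclude all such cancellations by decree, and Wermuth and Sadeghi argue that this constrains the parameters in an undesirable way.

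They propose instead to require that every edge be a non-vanishing dependence and that the distribution share a few independence properties with the Gaussian family. Wermuth (2012) named the resulting sequences \term{traceable regressions}, with the intention that they behave like Gaussian ones. Two questions arise from this proposal. Which dependences does the graph guarantee for Gaussian distributions? And do the listed properties, or any others, carry this guarantee over to further distributions? We answer both.

In Section 2, we introduce the concepts needed and state the three main results. Section 3 contains examples. In Section 4, Gaussian sequences of regressions are expressed by one symmetric matrix. Earlier results are discussed in Section 5, and the proofs are in Section 6.

\section{Some concepts and notation}

A \term{regression graph} $G$ has a node set $N$, split into response nodes $u$ and context nodes $v$, and at most one edge for each node pair. Full lines couple context nodes, dashed lines couple responses, and arrows point to responses. Deleting the arrows leaves connected components $g_1,\dots,g_J$. These are ordered so that the components within $v$ come last and each arrow into $g_j$ starts in its past, $g_{>j}=g_{j+1}\cup\dots\cup g_J$. A response from which an arrow starts is an \term{intermediate variable}. Concentration graphs have only full lines, covariance graphs only dashed lines and directed acyclic graphs only arrows. Node $j$ represents a variable $Y_j$, and unions of node sets are often written by juxtaposition.

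An inner node of a path is a \term{collision node} if each of its two edges on the path is a dashed line or an arrow pointing to it. Otherwise it is \term{transmitting}. A path is \term{active} given $c$ if its transmitting nodes are outside $c$ and each of its collision nodes is in $c$ or has a descendant in $c$. For disjoint $a,b,c$, the graph implies $a\ci b|c$ if no path from $a$ to $b$ is active given $c$. The negation of $a\ci b|c$ is written $a\dep b|c$.

We call a distribution \term{edge-minimal} for $G$ if it satisfies all independences implied by $G$ and
\begin{equation}\label{edges}
\begin{array}{ll}
i\dep k\,|\,g_{>j} & \text{for each dashed $ik$-line within } g_j,\\
i\dep k\,|\,g_{>j}\setminus k & \text{for each arrow from $k$ to a node $i$ of } g_j,\\
i\dep k\,|\,v\setminus ik & \text{for each full $ik$-line.}
\end{array}
\end{equation}
Gaussian distributions are always taken to be regular.

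\begin{defn}
$G$ \term{implies the dependence} $a\dep b|c$ if this dependence holds in every Gaussian distribution that is edge-minimal for $G$.
\end{defn}

Independences of any distribution obey symmetry, decomposition, weak union and contraction. Gaussian distributions have in addition, for disjoint sets $a,b,c,d$ and distinct nodes $h,i,k$ outside $d$, the properties of
\[
\begin{array}{ll}
\text{\term{composition}:}& (a\ci b|d \text{ and } a\ci c|d)\implies a\ci bc|d,\\
\text{\term{intersection}:}& (a\ci b|cd \text{ and } a\ci c|bd)\implies a\ci bc|d,\\
\text{\term{singleton transitivity}:}& (i\ci k|d \text{ and } i\ci k|hd)\implies (i\ci h|d \text{ or } k\ci h|d).
\end{array}
\]
An edge-minimal distribution with these three properties is \term{traceable} for $G$.

More generally, a \term{property of order $r$} asserts, for all disjoint node sets $a_1,\dots,a_r$, a fixed Boolean combination of independence statements formed from unions of these sets. Some of the sets may be required to be single nodes. The property is \term{Gaussian} if every Gaussian distribution has it. The three properties above are Gaussian and of order four.

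Our criterion works on an undirected graph, for which we speak of vertices and links to keep it apart from $G$.

\begin{defn}
The \term{doubled graph} $\Gamma$ of $G$ given $c$ has a vertex $x_j$ for each node $j\notin c$ and a vertex $z_j$ for each response $j$. Whenever both vertices exist, it links
\begin{center}
\begin{tabular}{ll}
$x_j$ and $z_j$ for each response $j$, & $x_l$ and $z_j$ for each arrow $l\to j$,\\
$z_j$ and $z_l$ for each dashed $jl$-line, & $x_j$ and $x_l$ for each full $jl$-line.
\end{tabular}
\end{center}
The vertices $x_j$ of responses are \term{plain}, all other vertices are \term{looped}. The set $\nb(p)$ consists of the neighbours of $p$, together with $p$ itself if $p$ is looped.
\end{defn}

To examine $i\dep b|c$, call $x_i$ the \term{root}. Colour the vertices $x_k$, $k\in b$, black and all others white. Then apply the following rules in any order, until the root is black or neither rule applies.
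\begin{itemize}
\item[(R1)] If $p$ is not the root and $\nb(p)$ contains exactly one white vertex, colour that vertex black.
\item[(R2)] If no path of white vertices joins a looped white vertex to the root, colour that vertex black.
\end{itemize}
In (R1), $p$ may have either colour. A colouring is \term{closed} if the root is white and neither rule applies. The main results are as follows.

\begin{theorem}\label{thm:colour}
A regression graph implies $i\dep b|c$ if and only if the root becomes black. If it stays white, then $x_j$ ends black exactly when $i\ci j|c$ holds in all edge-minimal Gaussian distributions with $i\ci b|c$. For a graph with $e$ edges, the colouring takes time $O(|N|(|N|+e))$.
\end{theorem}

\begin{theorem}\label{thm:trace}
{\rm (a)} If $G$ has no intermediate variable, then $i\dep b|c$ holds in all distributions traceable for $G$ if and only if the root becomes black.

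{\rm (b)} For every $r$, there are a directed acyclic graph in $2r+6$ nodes, a node pair $i,k$ and a set $c$ such that the graph implies $i\dep k|c$, while $i\ci k|c$ holds in some edge-minimal distribution that has a positive density and every Gaussian property of order at most $r$. The only $ik$-path active given $c$ has two edges.
\end{theorem}

\begin{theorem}\label{thm:hard}
Deciding whether a regression graph implies $a\dep b|c$ is $\forall\R$-complete, and hence coNP-hard, already when $a$ has two nodes.
\end{theorem}

Here $\exists\R$ is the class of problems reducible in polynomial time to the solvability of real polynomial equations and inequalities, and $\forall\R$ is the class of their complements. Thus, unless $\mathrm P=\mathrm{NP}$, the restriction to a single node $i$ in Theorem \ref{thm:colour} cannot be relaxed in any efficient criterion. No restriction is placed on the position of $i$, $b$ and $c$ in the ordering, so that hidden variables and selection on responses are included.

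\section{Colouring and interpreting a regression graph}

Take first two seemingly unrelated regressions, with arrows $3\to1$ and $4\to2$ from context nodes $3,4$ and a dashed line between $1$ and $2$. Given $c=\{1,2\}$, the doubled graph is the path $(x_3,z_1,z_2,x_4)$. Starting from $x_4$, rule (R1) colours $z_2$, $z_1$ and the root $x_3$, so that $3\dep4|c$ is implied. A full line between $3$ and $4$ turns the path into a cycle, and the initial colouring is then closed. Selection on the two responses may now cancel the dependence of the context variables.

Counting paths is not enough. Take the concentration graph with edges
\begin{equation}\label{five}
13,\quad 23,\quad 24,\quad 34,\quad 35,\quad 45,
\end{equation}
with root $x_5$ and $c$ empty. For $b=\{1\}$ the colouring stops after $x_3$, and for $b=\{2\}$ it does not start. Hence each of $5\ci1$ and $5\ci2$ can occur. For $b=\{1,2\}$, rule (R1) at $x_1,x_2,x_3$ colours in turn $x_3,x_4,x_5$. The two independences cannot occur together, although each of nodes $1$ and $2$ has several paths to node $5$ that avoid the other.

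The last example is the graph of Theorem \ref{thm:trace}(b). For even $n$, let $G_n$ have uncoupled context nodes $i,k,o$, responses $h,s_1,\dots,s_n$ and arrows
\begin{equation}\label{Gn}
\begin{gathered}
i\to h,\qquad k\to h,\qquad o\to h,\qquad h\to s_l \ \text{ for all } l,\qquad s_j\to s_l\ \text{ for } j<l,\\
i\to s_l\ \text{ for odd } l,\qquad o\to s_l\ \text{ for even } l.
\end{gathered}
\end{equation}
One may think of panel waves that depend on all earlier responses and, in alternation, on two of the context variables. Let $c$ be the set of all responses. The only active $ik$-path is $i\to h\leftarrow k$. With root $x_i$ and $b=\{k\}$, rule (R1) at $x_k$ colours $z_h$. This cuts off $x_o$, which is coloured by (R2). Now (R1) at $z_h$ colours the root. Hence $G_n$ implies $i\dep k|c$.

\section{Gaussian regressions and one symmetric matrix}

A mean-centred Gaussian distribution is edge-minimal for $G$ exactly when it can be written as
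\begin{equation}\label{sem}
AY=\varepsilon,\qquad \operatorname{cov}(\varepsilon)=\Omega,\qquad \operatorname{cov}(Y_v)=K^{-1},
\end{equation}
with $\varepsilon$ independent of $Y_v$ and with the following matrices. The rows of $A$ are indexed by $u$ and its columns by $N$, and $A_{jl}\ne0$ if and only if $l=j$ or $l\to j$. The matrices $\Omega$ and $K$ are positive definite, and their non-zero off-diagonal elements are those of the dashed and of the full lines, respectively. Indeed, the three types of dependence in \eqref{edges} are measured by the residual covariance $\Omega_{ik}/(A_{ii}A_{kk})$, the regression coefficient $-A_{ik}/A_{ii}$ and the concentration $K_{ik}$. It is convenient not to standardise $A_{jj}$ to one.

With $K$ padded by zeros, the concentration matrix of $Y$ is $K+A\T\Omega^{-1}A$. Delete from
\begin{equation}\label{M}
\begin{pmatrix}-\Omega& A\\ A\T& K\end{pmatrix}
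\end{equation}
the rows and columns of the second block that belong to $c$, and index the two blocks by the $z$-vertices and the $x$-vertices of $\Gamma$. The resulting matrix $M$ is \term{admissible}: it is symmetric, its non-zero off-diagonal elements are those of the links, it is negative definite on the $z$-vertices and positive definite on the looped $x$-vertices, and its diagonal is zero at the plain vertices. In particular, $M_{pq}\neq0$ if and only if $q\in\nb(p)$.

\begin{lemma}\label{lem:M}
{\rm (i)} Every admissible $M$ arises from an edge-minimal Gaussian distribution. It is invertible, and the $(x_j,x_l)$-element of $M^{-1}$ is the conditional covariance $\sigma_{jl|c}$.

{\rm (ii)} This distribution satisfies $a\ci b|c$ if and only if there are vectors $w_p\in\R^{|a|}$, one for each vertex, which are zero at $x_k$ for $k\in b$, are linearly independent at the vertices $x_i$, $i\in a$, and satisfy
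\begin{equation}\label{row}
\textstyle\sum_q M_{pq}w_q=0\qquad\text{for all } p\notin\{x_i: i\in a\}.
\end{equation}
\end{lemma}

\begin{proof}
(i) Fill in the deleted parts of $A$ and $K$ with non-zero values where these are required, taking the new diagonal elements of $K$ large enough for positive definiteness on $v$. Since $A_{uu}$ is triangular with non-zero diagonal, \eqref{sem} defines a regular distribution. The Schur complement of $-\Omega$ in $M$ is the submatrix of $K+A\T\Omega^{-1}A$ for $N\setminus c$, which is the inverse of the covariance matrix given $Y_c$.

(ii) Write the $w_p$ as rows of a matrix. The solutions of \eqref{row} are the matrices $BC$, where $B$ consists of the columns of $M^{-1}$ for $a$ and $C$ is any square matrix. Their rows for $a$ and $b$ are $\Sigma_{aa|c}C$ and $\Sigma_{ba|c}C$. The first is invertible exactly when $C$ is, and the second then vanishes exactly when $\Sigma_{ba|c}=0$.
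\end{proof}

\section{Some earlier results on graphs and dependences}

Criteria for reading dependences off a minimal graph go back to Bouckaert (1995). Becker, Geiger and Meek (2000) proved that Gaussian and positive binary distributions are faithful to their concentration graph if it is a tree; see also Section 5 of Wermuth and Sadeghi (2012). Directed graphs whose skeleton is a tree were treated by Pe\~na (2007).

For concentration graphs, Pe\~na et al.\ (2009) conclude $a\dep b|c$ if some node of $a$ and some node of $b$ are joined by exactly one path that avoids the remaining nodes of $abc$. Pe\~na (2013) gave the dual criterion for covariance graphs. These criteria are complete relative to derivation rules in which every independence premise is a separation in the graph. Example \eqref{five} shows that they miss dependences which hold for all traceable distributions, so Theorems \ref{thm:colour} and \ref{thm:trace}(a) go further even for undirected graphs. Closest to Theorem \ref{thm:colour} among the results for arrows is the work of Drton et al.\ (2024). They add one pairwise independence to a Gaussian directed acyclic graph model and characterise algebraically when the consequences are again graphical.

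Rules of the type (R1) are known as zero forcing; see AIM Work Group (2008) and, for their use in control theory, Monshizadeh, Zhang and Camlibel (2014). To exploit definiteness by treating white components separately, as in (R2), is an idea of Barioli et al.\ (2010). The matrix \eqref{M} is of the usual augmented form for least squares. It is indefinite, and each regression coefficient enters two of its rows. The construction in Lemma \ref{lem:closed} has to respect both features.

Structures with the standard properties, composition, intersection and singleton transitivity are the gaussoids of Ln\v{e}ni\v{c}ka and Mat\'u\v{s} (2007). Their axioms are unchanged when marginalising and conditioning are exchanged for a node; see Boege et al.\ (2019). This symmetry underlies our proof of Theorem \ref{thm:trace}(a).

Conditional independence has no finite axiomatisation, either in general (Studen\'y, 1992) or for Gaussian distributions (\v{S}ime\v{c}ek, 2006; Sullivant, 2009), and the general Gaussian implication problem is $\forall\R$-complete (Boege, 2022). These results allow arbitrary premises. When the premises come from one graph, the implied independences are decidable in polynomial time and follow from finitely many properties, and the same might have been expected of the implied dependences. Theorem \ref{thm:trace}(b) also needs an actual distribution, not only an abstract independence structure. The encoding of arithmetic by projective configurations, used for Theorem \ref{thm:hard}, is in the tradition of von Staudt and of Mn\"ev (1988).

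We use the following two known results. The \term{moral graph} of a directed acyclic graph results by coupling all parents of a common node and then ignoring directions.

\begin{prop}\label{prop:dag}
{\rm (Lauritzen et al., 1990; Geiger and Pearl, 1990; Richardson and Spirtes, 2002.)} For a directed acyclic graph, the following are equivalent: the graph implies $a\ci b|d$; the set $d$ separates $a$ from $b$ in the moral graph of the subgraph induced by $abd$ and its ancestors; $a\ci b|d$ holds in all Gaussian distributions that factorise over the graph.
\end{prop}

\begin{prop}\label{prop:etr}
{\rm (See Matou\v{s}ek, 2014; Schaefer and \v{S}tefankovi\v{c}, 2017.)} Real solvability of a system of polynomial equations with integer coefficients is $\exists\R$-complete. By naming intermediate results, all equations may be taken to be of the forms $\xi=1$, $\xi+\eta=\zeta$ and $\xi\eta=\zeta$.
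\end{prop}

\section{Proofs of the main results}

\subsection{The dependences of a single response}

The main step is to realise every closed colouring by a distribution.

\begin{lemma}\label{lem:closed}
For each closed colouring with root $x_i$, there is an edge-minimal Gaussian distribution in which $\sigma_{ij|c}=0$ if and only if $x_j$ is black.
\end{lemma}

\begin{proof}
Let $w$ be the indicator vector of the white vertices. We construct an admissible $M$ with $(Mw)_p=0$ for all $p\neq x_i$. Since $M$ is invertible and $w\ne0$, the vector $w$ is then a non-zero multiple of column $x_i$ of $M^{-1}$, and Lemma \ref{lem:M}(i) gives the claim.

\emph{Rows outside the white component of the root.} As (R1) does not apply, a black vertex has no white neighbour or at least two. Give its links to white neighbours non-zero values with sum zero. These values do not contribute to $(Mw)_p$ for white $p$. Let $C$ be the component of the root in the subgraph of white vertices. As (R2) does not apply, $C$ contains all looped white vertices. Plain vertices have only looped neighbours, so a white vertex outside $C$ is plain and has no white neighbour. Its equation holds trivially.

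\emph{Links between $x$-vertices and $z$-vertices within $C$.} Call these the cross links, and call the components of $C$ left after their deletion \term{clusters}. A cluster is a single plain vertex, a set of $z$-vertices or a set of looped $x$-vertices. Given values on the cross links, let $t_p$ be their sum at vertex $p$. We need non-zero values such that, for each cluster $Q$ not containing the root,
\begin{equation}\label{flow}
\sum_{p\in Q}t_p\quad
\begin{cases}
=0&\text{if $Q$ is a plain vertex,}\\
>0&\text{if $Q$ consists of $z$-vertices,}\\
<0&\text{if $Q$ consists of looped $x$-vertices.}
\end{cases}
\end{equation}
From each such cluster of looped vertices, choose a path within $C$ to the root. Assign $+1$ to a cross link that the path traverses from $z$ to $x$, and $-1$ to one traversed from $x$ to $z$. Entering and then leaving a cluster adds zero to its total. The starting cluster receives $+1$ if it consists of $z$-vertices and $-1$ otherwise. Summing over the paths gives values with \eqref{flow}, though some may be zero.

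The equalities in \eqref{flow} define a linear space, in which the inequalities therefore define a non-empty open set. The equalities concern disjoint sets of links. Each of these sets has at least two members, because a plain vertex of $C$ other than the root has a white neighbour and (R1) does not apply. Hence no link has value zero throughout the linear space, and the open set contains a point without zero coordinates. We fix such a point.

\emph{Links within clusters.} For a cluster $Q$ of looped vertices, let $L_Q$ be its graph Laplacian, with the degrees on the diagonal and $-1$ for each link. Put
\[
\Omega_{QQ}=\diag(t_p)+\lambda L_Q\qquad\text{or}\qquad K_{QQ}=\diag(-t_p)+\lambda L_Q,
\]
according to the type of $Q$. The rows of $L_Q$ sum to zero, so $(Mw)_p=0$ on $Q$. If $Q$ contains the root, whose equation is not required, increase the diagonal element of the root until the elements of $K_{QQ}$ have a positive sum. By \eqref{flow}, each of these matrices now has a positive quadratic form on the non-zero constant vectors. The constant vectors form the kernel of the positive semidefinite matrix $L_Q$, so all the matrices are positive definite for large $\lambda$.

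\emph{The remaining elements.} The white parts of $\Omega$ and of the context block $K$ are block diagonal over the clusters, hence positive definite. Give any non-zero values to links between black vertices. Finally, choose the diagonal elements of $\Omega$ and $K$ at looped black vertices so large that both matrices are positive definite. Neither choice affects $Mw$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:colour}]
Take an edge-minimal Gaussian distribution with $i\ci b|c$, and let $w$ be column $x_i$ of $M^{-1}$. Then $(Mw)_p=0$ for $p\ne x_i$, and $w$ vanishes at the initially black vertices. We show that it vanishes at every vertex coloured later.

For (R1), the equation of $p$ reduces to $M_{pq}w_q=0$, with $q$ the only white vertex in $\nb(p)$. For (R2), let $D$ be a white component without the root. Then $M_{DD}w_D=0$. Writing $w_D=(z,x)$ and restricting the matrices to $D$, this says $\Omega z=Ax$ and $A\T z+Kx=0$. Therefore
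\[
z\T\Omega z+x\T Kx=z\T Ax-x\T A\T z=0,
\]
and $w$ vanishes at all looped vertices of $D$.

Since $w$ equals $\sigma_{ii|c}>0$ at the root, no such distribution exists if the root becomes black. Otherwise the process ends in a closed colouring. We have just shown that $i\ci j|c$ follows for each black $x_j$. Lemma \ref{lem:closed} provides an edge-minimal distribution with $i\ci b|c$ and with $\sigma_{ij|c}\ne0$ for each white $x_j$.

At most $2|N|$ vertices are coloured, and an applicable rule is found by one scan of the links and one search from the root.
\end{proof}

The proof uses only that the arrows form no directed cycle. It applies therefore also to acyclic linear structural equations with arbitrarily placed residual correlations, when edges stand for non-zero parameters.

\subsection{Traceable distributions without intermediate variables}

For three nodes $\alpha,\beta,h$ and a set $d$ of other nodes, each of the three pairs has two independence statements, one given $d$ and one given $d$ and the third node. In a traceable distribution, these six statements obey two rules.
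\begin{itemize}
\item[(T1)] If a statement for $\alpha,\beta$ and a statement for $\alpha,h$ hold, then all four statements for these two pairs hold.
\item[(T2)] If both statements for $\alpha,\beta$ hold, then both hold for $\alpha,h$ or both hold for $\beta,h$.
\end{itemize}
In (T1), one of composition, contraction and intersection gives $\alpha\ci\beta h|d$, and decomposition and weak union give the four statements. Rule (T2) is singleton transitivity followed by (T1).

\begin{proof}[Proof of Theorem \ref{thm:trace}(a)]
Edge-minimal Gaussian distributions are traceable. By Theorem \ref{thm:colour} and Lemma \ref{lem:closed}, it remains to show that a traceable distribution with $i\ci b|c$ gives rise to a closed colouring in which all $x_k$, $k\in b$, are black.

For a set $O$ not containing $\alpha,\beta$, write
\[
[\alpha,\beta;O]\qquad\text{for}\qquad \alpha\ci\beta\,|\,(v\setminus O\alpha\beta)\cup(u\cap O).
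\]
For $O$ not containing $\alpha,\beta,h$, the statements $[\alpha,\beta;O]$ and $[\alpha,\beta;Oh]$, together with their analogues for the other two pairs, are the six statements above with $d=(v\setminus O\alpha\beta h)\cup(u\cap O)$.

Without intermediate variables, each inner response of a path is a collision node with no descendants, and each inner context node is transmitting. Hence
\begin{equation}\label{sep}
[\alpha,\beta;O]\text{ holds if no $\alpha\beta$-path has all its inner nodes in $O$.}
\end{equation}
We claim also that
\begin{equation}\label{leaf}
[j,h;O]\text{ fails if $j$ is coupled to $h$ and to no node of $O$.}
\end{equation}
For empty $O$, the statement is $j\ci h|v\setminus jh$. Each response component is independent of the other response components given $v$, so by contraction and weak union this statement would contradict \eqref{edges}. For $l\in O$, statement $[j,l;O\setminus l]$ holds by \eqref{sep}. By (T1), $[j,h;O]$ would then give $[j,h;O\setminus l]$, and \eqref{leaf} follows by induction.

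Start with $S=b$ and $O=(v\setminus ibc)\cup(u\cap c)$. By decomposition and weak union,
\begin{equation}\label{inv}
[i,j;O]\text{ holds for every } j\in S.
\end{equation}
Move a node $h$ from $O$ to $S$ if no path within $Oi$ joins it to $i$, or if it is the only neighbour within $Oi$ of some $j\in S$. In both cases $[i,h;O\setminus h]$ holds. In the first case this is \eqref{sep}. In the second, $[i,j;O]$ holds by \eqref{inv} and $[i,j;O\setminus h]$ by \eqref{sep}, while $[j,h;O\setminus h]$ fails by \eqref{leaf}, so that (T2) applies. Now (T1) shows that \eqref{inv} is preserved by the move.

When no move is left, $W=Oi$ is connected. No node of $S$ has exactly one neighbour in $W$: this neighbour cannot be in $O$, and it cannot be $i$ by \eqref{leaf} and \eqref{inv}. The nodes outside $W\cup S$ are the context nodes in $c$, which have no vertex in $\Gamma$, and the responses outside $ibc$.

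Colour white the root, the looped vertices of the nodes in $W$, and the plain vertex of each response outside $ibc$ that has a neighbour in $W$. Colour all other vertices black. The looped white vertices are joined to the root by white paths. Thus (R2) does not apply, and $\nb(p)$ has at least two white vertices for each looped white $p$ other than the root. For the looped vertex of a node in $S$, or of a response outside $ibc$, the number of white neighbours is not one, by construction. A plain vertex $x_j$ other than the root has the single neighbour $z_j$, which is black since the responses in $O$ belong to $c$. The colouring is therefore closed.
\end{proof}

\subsection{No finite list of properties suffices}

Let $G_n$ be as in \eqref{Gn}. For odd $j$, let $H_j$ be $G_n$ with the additional arrow $o\to s_j$. Let $H_*$ be $G_n$ with $h$ replaced by two nodes $h_1,h_2$, each having the parents and children of $h$. We speak of the $h$-nodes in either case, and $c$ denotes the set of all responses.

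\begin{lemma}\label{lem:one}
Let $H$ be $H_*$ or one of the $H_j$. There is a Gaussian distribution whose independences $\alpha\ci\beta|d$ for node pairs are exactly those implied by $H$ and the single statement $i\ci k|c$.
\end{lemma}

\begin{proof}
Use \eqref{sem} with $\Omega$ the identity and $K$ diagonal. Let $m$ be the set of nodes outside $\alpha\beta d$. The statement $\alpha\ci\beta|d$ holds if and only if the minor $f$ of $K+A\T A$ with rows $\alpha m$ and columns $\beta m$ vanishes. Regard $f$ as a polynomial in the free elements of $A$ and $K$. By Proposition \ref{prop:dag}, it is the zero polynomial exactly when $H$ implies the statement. The same applies to subgraphs of $H$, with the coefficients of deleted arrows set to zero.

Let $A_i,A_k,A_o$ be the coefficients of $i,k,o$ in the rows of the $h$-nodes. They are scalars for $H_j$ and vectors in $\R^2$ for $H_*$. Put $\tau=K_{oo}+\sum_l A_{s_lo}^2$ and
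\[
F=\begin{cases}
A_i\tau-A_oA_{s_ji}A_{s_jo}&\text{for }H_j,\\
(A_i\cdot A_k)(\tau+A_o\cdot A_o)-(A_i\cdot A_o)(A_k\cdot A_o)&\text{for }H_*.
\end{cases}
\]
The $2\times2$ minor for $i\ci k|c$ is $A_kF$ for $H_j$ and $F$ for $H_*$.

In both cases, $F$ has degree one in $K_{oo}$, with coprime coefficients. Solving $F=0$ expresses $K_{oo}$ as a rational function of the other parameters. This function is positive on a non-empty open set of them: take $A_i$, or $A_i\cdot A_k$, small and positive while the product subtracted in $F$ stays near a positive value. By Gauss's lemma, a minor that vanishes identically after this substitution is divisible by $F$. There are finitely many minors, so we can choose a point of the open set at which only those divisible by $F$ vanish.

It remains to show that a non-zero minor $f$ divisible by $F$ belongs to $i\ci k|c$. Such an $f$ involves every variable that occurs in $F$. As it involves $K_{oo}$, we have $o\in m$. As it involves $A_{s_no}$, we have $s_n\notin m$; otherwise, eliminating row and column $s_n$ would give $f$ as $A_{s_ns_n}^2$ times a minor for the graph without $s_n$.

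Let $H_0$ result from $H$ by deleting the arrows from $i$ to the $h$-nodes and, for $H_j$, the additional arrow. Then $F$ and hence $f$ vanish for $H_0$, so $H_0$ implies $\alpha\ci\beta|d$. All other nodes are ancestors of $s_n$ in $H_0$. Therefore $d$ separates $\alpha$ from $\beta$ in the moral graph of the whole of $H_0$. In that graph, $o$ is coupled to all nodes except $i$, and the neighbours of $i$ are the $h$-nodes and $s_1,\dots,s_{n-1}$. Since $o\in m$, one of the two separated nodes, say $\alpha$, is $i$. Moreover, $\beta$ is $k$ or $s_n$, and $d$ contains all neighbours of $i$.

Suppose that $\beta=s_n$. For $H_j$, the polynomial $F$ vanishes when the arrows $i\to h$ and $o\to h$ are deleted, but the path $i\to s_j\leftarrow o\to s_n$ remains active given $d$. For $H_*$, it vanishes when the arrows starting at $k$ are deleted, but $i\to h_1\leftarrow o\to s_n$ remains active. In either case $f$ does not vanish identically for a subgraph for which $F$ does, a contradiction. Hence $\beta=k$, and $s_n\notin m$ gives $d=c$.
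\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:trace}(b)]
Take $n=2r+2$. By Section 3, $G_n$ implies $i\dep k|c$ and has just one active $ik$-path. Let $P_j$ and $P_*$ be the distributions of Lemma \ref{lem:one} for $H_j$ and $H_*$. We regard $P_*$ as a distribution on the nodes of $G_n$, with $Y_h=(Y_{h_1},Y_{h_2})$. To obtain a real-valued $Y_h$, one may recode it by a Borel isomorphism that carries the standard Gaussian measure on $\R^2$ to that on $\R$. This preserves all independences and the positivity of the density.

By weak union and intersection, $a\ci b|d$ holds in any of these distributions if and only if $\alpha\ci\beta|abd\setminus\alpha\beta$ holds for all $\alpha\in a$ and $\beta\in b$. For statements that keep $h_1$ and $h_2$ together, the moral graphs for $H_*$ are those for $G_n$ with $h$ duplicated, and they give the same separations. Thus the independences of $P_*$ for node pairs of $G_n$ are those implied by $G_n$ and $i\ci k|c$. Since $i$ and $k$ are uncoupled, $P_*$ is edge-minimal for $G_n$.

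Call the $s$-node of largest index in a set its last node, if there is one. We claim that $P_*$ and $P_j$ agree on $a\ci b|d$ unless $s_j$ is the last node of $abd$. By the preceding paragraph, it suffices to compare the moral graphs of $abd$ and its ancestors in $G_n$ and in $H_j$. The ancestors are the same, since $o\to h\to s_j$ in both graphs. If $abd$ contains no $s_l$ with $l\ge j$, the additional arrow plays no part. Otherwise $s_{j+1}$ is in the ancestral set, and its parents include $o,h,s_1,\dots,s_j$. Also, $o$ and $i$ are parents of $h$. Hence $o$ is already coupled to $s_j$ and to all its parents in the moral graph for $G_n$, and the two moral graphs coincide.

Now take any Gaussian property of order at most $r$ and any disjoint node sets to which it refers. There are $r+1$ odd indices, so for some odd $j$ the node $s_j$ is the last node of none of the sets. It is then the last node of none of their unions, and $P_*$ agrees with $P_j$ on every statement occurring in this instance of the property. Since $P_j$ is a Gaussian distribution with one scalar variable per node, the instance is true for $P_j$, and therefore for $P_*$.
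\end{proof}

\subsection{Joint responses}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
By Lemma \ref{lem:M}, the dependence is not implied exactly when a system of polynomial equations and inequalities in $M$ and $w$ is solvable. With definiteness expressed by Cholesky factors and linear independence by an inverse matrix, the system has polynomial size. The problem is therefore in $\forall\R$. For hardness, we reduce the problem of Proposition \ref{prop:etr} to its complement.

\emph{From equations to cross-ratios.} Write each unknown as a difference of two new unknowns, move negative terms to the other side and name the intermediate sums and products. This gives equations $\xi+\eta=\zeta$ and $\xi\eta=\zeta$, in which a summand may be the constant $1$. The new system is solvable exactly when the old one is, and it then has a solution with all unknowns larger than one.

Introduce a point of the real projective line for each unknown and for $0,1,\infty$. For a product, relate the quadruples $(\infty,0,1,\xi)$ and $(\infty,0,\eta,\zeta)$. For a sum, relate $(\infty,0,\zeta,\xi)$ and $(\infty,\zeta,0,\eta)$. For quadruples of distinct points, equality of the two cross-ratios is equivalent to the equation. Next, replace each relation by two, which relate its quadruples to a common quadruple of four new points. List as \term{distinct pairs} the pairs among $0,1,\infty$, the pairs within a quadruple and the pairs in the same position of two related quadruples.

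The system is solvable if and only if the points can be placed so that distinct pairs differ and related quadruples have equal cross-ratios. For one direction, use a solution larger than one and place each new quadruple as a generic projective image. For the other, choose the coordinate in which $0,1,\infty$ have their usual values.

We represent a point $t$ by a non-zero vector $p_t\in\R^2$ and write $[p,p']$ for a determinant. For a quadruple with pairwise independent vectors $p_0,\dots,p_3$, put
\[
(\delta_1,\delta_2,\delta_3)=([p_2,p_3],[p_3,p_1],[p_1,p_2]).
\]
Up to a factor, $\sum_l\delta_lp_l=0$ is the only linear relation among $p_1,p_2,p_3$. Two quadruples have equal cross-ratios exactly when their triples
\begin{equation}\label{cr}
\big(\delta_l\,[p_0,p_l]\big)_{l=1,2,3}
\end{equation}
are proportional.

\emph{The graph.} There are no full lines, and $a$ consists of two context nodes $a_1,a_2$. The other nodes are as follows; they lie outside $bc$ unless stated otherwise.
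\begin{enumerate}
\item For each point, a response $t$ with parents $a_1,a_2$, and a response $t^\circ\in c$ with parent $t$.
\item For each distinct pair $s,t$ and for $l=1,2$, a response in $b$ with parents $s,t,a_l$.
\item For each relation and each of its two quadruples $(t_0,t_1,t_2,t_3)$, a response $q$ with parents $t_0,e_0$, and responses $h_l\in c$ with parents $q,t_l,e_l$, for $l=1,2,3$. Here $e_0,\dots,e_3$ are new context nodes in $b$, and $e_l$ is also made a parent of $t_l^\circ$ for $l=1,2,3$.
\item For each relation, dashed lines between $h_l$ and $h_l'$ for $l=1,2,3$, where primes refer to its second quadruple.
\end{enumerate}
This is a regression graph of polynomial size. In Lemma \ref{lem:M}(ii), write $x(j)$ and $z(j)$ for the vectors at $x_j$ and $z_j$, and call \eqref{row} row $p$.

\emph{An independence gives a placement.} Suppose that $a\ci b|c$ in an edge-minimal Gaussian distribution, and put $p_t=x(t)$. For a response $j$ of item 2, row $x_j$ gives $z(j)=0$, and row $z_j$ shows that $x(a_l)$ is in the span of $p_s,p_t$. Thus distinct pairs have independent vectors.

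Row $z_{t^\circ}$ shows that $z(t^\circ)$ is a non-zero multiple of $p_t$. For a quadruple of item 3, with $p_l=p_{t_l}$, row $x_{e_l}$ gives then $z(h_l)=\lambda_lp_l$ with $\lambda_l\ne0$. Row $x_{e_0}$ gives $z(q)=0$, and row $z_q$ gives $x(q)=\mu p_0$ with $\mu\ne0$. With $\beta_l=A_{h_lq}$, row $x_q$ is $\sum_l\beta_l\lambda_lp_l=0$, so that $\beta_l\lambda_l=\kappa\delta_l$ for some $\kappa\neq0$. With $\omega_l=\Omega_{h_lh_l'}$, row $z_{h_l}$ is
\begin{equation}\label{hrow}
\beta_l\,x(q)+A_{h_lt_l}\,p_l-\Omega_{h_lh_l}\,z(h_l)-\omega_l\,z(h_l')=0.
\end{equation}
Taking the determinant with $z(h_l)$ gives
\[
\mu\kappa\,\delta_l[p_0,p_l]=\omega_l\,[z(h_l'),z(h_l)].
\]
The right-hand side only changes sign when the two quadruples are exchanged. Hence their triples \eqref{cr} are proportional.

\emph{A placement gives an independence.} Choose a basis $x(a_1),x(a_2)$ with neither vector parallel to any $p_t$. Put
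\[
x(t)=z(t^\circ)=p_t,\qquad x(q)=p_0,\qquad z(q)=0,\qquad z(h_l)=p_l,
\]
and put zero at all vertices of nodes in $b$. Set $A_{jj}=1$ for all responses, and set to one every required parameter not specified below.

The rows of item 2 can be satisfied with non-zero coefficients, by the choice of the basis. The choices $A_{qt_0}=A_{h_le_l}=-1$ satisfy rows $z_q$ and $x_{e_l}$, and rows $z_{t^\circ}$ and $x_{e_0}$ hold as well. Take $\beta_l=\delta_l$ and $\beta_l'=\kappa'\delta_l'$, which satisfies rows $x_q$ and $x_{q'}$. By \eqref{cr}, a factor $\kappa'\neq0$ can be chosen so that
\[
\omega_l:=\frac{\beta_l[p_0,p_l]}{[p_l',p_l]}=\frac{\beta_l'[p_0',p_l']}{[p_l,p_l']}\neq0\qquad(l=1,2,3).
\]
Then $\beta_lp_0-\omega_lp_l'$ is a multiple of $p_l$, and likewise with the quadruples exchanged. For large $\Omega_{h_lh_l}$ and $\Omega_{h'_lh'_l}$, the $2\times2$ block of $\Omega$ is positive definite, and \eqref{hrow} and its primed version are solved by non-zero $A_{h_lt_l}$ and $A_{h'_lt'_l}$.

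Finally, define $z(t)$ by row $x_t$. Row $z_t$ reads
\[
A_{ta_1}x(a_1)+A_{ta_2}x(a_2)=\Omega_{tt}\,z(t)-p_t,
\]
and both coefficients are non-zero if $\Omega_{tt}>0$ is small. All required rows hold for an admissible $M$, so Lemma \ref{lem:M} gives an edge-minimal Gaussian distribution with $a\ci b|c$.
\end{proof}

Theorem \ref{thm:hard} holds for directed acyclic graphs as well. Replacing each dashed line of the construction by a new common parent outside $abc$ leaves the family of marginal distributions unchanged.

For graphs with intermediate variables, Theorem \ref{thm:colour} gives a necessary condition for a dependence to hold in all traceable distributions, and Theorem \ref{thm:trace}(b) shows that it is not sufficient. We have not characterised this smaller set of dependences.

\begin{thebibliography}{99}\small

\bibitem{aim} AIM Minimum Rank -- Special Graphs Work Group (2008). Zero forcing sets and the minimum rank of graphs. \textit{Linear Algebra Appl.} \textbf{428}, 1628--1648.

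\bibitem{bar} Barioli, F., Barrett, W., Fallat, S. M., Hall, H. T., Hogben, L., Shader, B., van den Driessche, P. and van der Holst, H. (2010). Zero forcing parameters and minimum rank problems. \textit{Linear Algebra Appl.} \textbf{433}, 401--411.

\bibitem{bgm} Becker, A., Geiger, D. and Meek, C. (2000). Perfect tree-like Markovian distributions. \textit{Proc. 16th UAI Conf.}, 19--23.

\bibitem{boe} Boege, T. (2022). \textit{The Gaussian conditional independence inference problem.} Thesis, University of Magdeburg.

\bibitem{bdks} Boege, T., D'Al\`{\i}, A., Kahle, T. and Sturmfels, B. (2019). The geometry of gaussoids. \textit{Found. Comput. Math.} \textbf{19}, 775--812.

\bibitem{bou} Bouckaert, R. R. (1995). \textit{Bayesian belief networks: from construction to inference.} Thesis, University of Utrecht.

\bibitem{cw} Cox, D. R. and Wermuth, N. (1993). Linear dependencies represented by chain graphs. \textit{Statist. Science} \textbf{8}, 204--218.

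\bibitem{dhhm} Drton, M., Henckel, L., Hollering, B. and Misra, P. (2024). Faithlessness in Gaussian graphical models. arXiv:2404.05306.

\bibitem{gp} Geiger, D. and Pearl, J. (1990). On the logic of causal models. In \textit{Uncertainty in Artificial Intelligence 4}, North-Holland, Amsterdam, 3--14.

\bibitem{ldll} Lauritzen, S. L., Dawid, A. P., Larsen, B. N. and Leimer, H.-G. (1990). Independence properties of directed Markov fields. \textit{Networks} \textbf{20}, 491--505.

\bibitem{lm} Ln\v{e}ni\v{c}ka, R. and Mat\'u\v{s}, F. (2007). On Gaussian conditional independence structures. \textit{Kybernetika} \textbf{43}, 327--342.

\bibitem{mat} Matou\v{s}ek, J. (2014). Intersection graphs of segments and $\exists\R$. arXiv:1406.2636.

\bibitem{mnev} Mn\"ev, N. E. (1988). The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. \textit{Lecture Notes in Math.} \textbf{1346}, 527--543.

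\bibitem{mzc} Monshizadeh, N., Zhang, S. and Camlibel, M. K. (2014). Zero forcing sets and controllability of dynamical systems defined on graphs. \textit{IEEE Trans. Automat. Control} \textbf{59}, 2562--2567.

\bibitem{p07} Pe\~na, J. M. (2007). Reading dependencies from polytree-like Bayesian networks. \textit{Proc. 23rd UAI Conf.}, 303--309.

\bibitem{p13} Pe\~na, J. M. (2013). Reading dependencies from covariance graphs. \textit{Int. J. Approx. Reason.} \textbf{54}, 216--227.

\bibitem{p09} Pe\~na, J. M., Nilsson, R., Bj\"orkegren, J. and Tegn\'er, J. (2009). An algorithm for reading dependencies from the minimal undirected independence map of a graphoid that satisfies weak transitivity. \textit{J. Mach. Learn. Res.} \textbf{10}, 1071--1094.

\bibitem{rs} Richardson, T. S. and Spirtes, P. (2002). Ancestral graph Markov models. \textit{Ann. Statist.} \textbf{30}, 962--1030.

\bibitem{ss} Schaefer, M. and \v{S}tefankovi\v{c}, D. (2017). Fixed points, Nash equilibria, and the existential theory of the reals. \textit{Theory Comput. Syst.} \textbf{60}, 172--193.

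\bibitem{sim} \v{S}ime\v{c}ek, P. (2006). Classes of Gaussian, discrete and binary representable independence models have no finite characterization. \textit{Proc. Prague Stochastics 2006}.

\bibitem{stu} Studen\'y, M. (1992). Conditional independence relations have no finite complete characterization. \textit{Trans. 11th Prague Conf.}, vol. B, Kluwer, Dordrecht, 377--396.

\bibitem{sul} Sullivant, S. (2009). Gaussian conditional independence relations have no finite complete characterization. \textit{J. Pure Appl. Algebra} \textbf{213}, 1502--1506.

\bibitem{w12} Wermuth, N. (2012). Traceable regressions. \textit{Int. Statist. Review} \textbf{80}, 415--438.

\bibitem{ws} Wermuth, N. and Sadeghi, K. (2012). Sequences of regressions and their independences. \textit{TEST} \textbf{21}, 215--252. arXiv:1103.2523.

\end{thebibliography}
\end{document}
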